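# Asymptotic Security using Bayesian Defense under Partial Observation with Application to Sensor Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which sensors allow a Bayesian defender to force a detection-averse attacker to withdraw. Sasahara and Sandberg proved withdrawal when the state of a finite Markov decision process is observed and different actions give different transition probabilities. We replace the state by a finite-valued sensor output, and both players use pure strategies of the output history. Under a finite-window observability condition, which reduces to their assumption when the state is observed, we obtain an exponential tail bound on the number of undetected attacks. The main result classifies sensors. Undetected attacks end, under every strategy profile and for almost every transition kernel, if and only if each output rules out at least one state. In particular, one noiseless nonconstant bit suffices, whatever the number of states. For every other sensor, a nonempty open set of kernels admits infinitely many attacks while the belief stays arbitrarily close to the prior. Even then, if the output distribution depends on the state, undetected attacks have density zero for almost every kernel.

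**Index Terms.** Bayesian methods, game theory, hidden Markov models, observability, security.

## I. Introduction

The operator of a control system rarely sees its state. A tank may be watched through one float switch, and a pipeline through a few noisy gauges. An intruder who controls an actuator can try to exploit this gap by changing the inputs while leaving the statistics of the readings almost intact.

Sasahara and Sandberg [1] modeled the contest between such an intruder and a Bayesian defender as a stochastic signaling game. Their main theorem [1, Theorem 3] assumes that the state is observed and that different actions give different transition probabilities. It states that, at any equilibrium with detection-averse utilities, the attacker eventually acts exactly as a benign controller would. They left partial observation as future work. This raises the following question: *how much of the state must the defender see in order to force the attacker to withdraw?*

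With a hidden state, the defender runs one filter for the benign hypothesis and another for the malicious one. An attack separates the two filters, and later attacks may compensate for that separation. It is therefore no longer enough to compare single transitions.

We answer the question for finite systems in which both players read the same sensor and, as in [1], use pure strategies. There are four results.

1. Under a finite-window observability condition, the number of undetected attacks satisfies an exponential tail bound, uniformly over strategies (Theorem 1). This contains [1, Theorem 3] and makes it quantitative.
2. If *every output rules out at least one state*, that condition holds on an open set of transition kernels of full measure (Theorem 2).
3. For every other sensor, an undetected attacker can continue forever on a nonempty open set of kernels (Theorem 3).
4. For every sensor whose output distribution depends on the state, and almost every kernel, undetected attacks have density zero and the two filters merge (Theorem 4).

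Theorems 2 and 3 together are the main contribution. They show that generic withdrawal depends only on the zero pattern of the sensor.

### Related Work

The closest work is [1]. Its precursor [2] allows a noisy measurement, but assumes that an action affects only the current state, so attacks have no lingering effect. Santi et al. [3], [4] study covert actuators with an observed state, and [4] proves a square-root law for the gain of a randomizing attacker under a relative entropy budget. Deceptive policies against partial observers are synthesized in [5], [6]. The alternative between revealing one's type and imitating another is also central to reputation theory [7].

Our martingale step uses the Hellinger method of Kakutani and of Kabanov, Liptser, and Shiryaev [8], [9], and we claim no novelty for that method. The new work lies in deciding when output distributions determine the actions.

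Generic identifiability is known for hidden Markov models with a fixed transition matrix [10]. Here the matrix is switched by an unknown feedback policy with unbounded memory. Observability under switching is studied through rank tests in [11], [12], and our reduction to periodic sequences is in the spirit of the repetition argument of [11]. Theorem 3 uses the covering property of iterated function systems, a standard tool in the theory of blenders [13], [14].

### Organization and Preliminaries

Section II formulates the game. Section III bounds the number of attacks, and Section IV classifies sensors. Section V gives examples, and Section VI concludes. The proofs are in the appendix.

Distributions on $\{1,\dots,n\}$ are row vectors and form the simplex $\Delta$. The unit row vectors are $e_i$, the all-ones column is $\mathbf 1$, and $\|\cdot\|$ is the $\ell^1$ norm. The set of finite words over $\mathcal Y$, including the empty word $\emptyset$, is $\mathcal Y^*$. A column $c$ is *cyclic* for a square matrix $M$ if $c,Mc,M^2c,\dots$ span the whole space.

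We use four standard facts.

- **(F1)** A matrix with positive entries maps the nonzero nonnegative vectors into a set of finite diameter in Hilbert's projective metric, and contracts that metric by a factor less than one [15].
- **(F2)** A continuous map of a nonempty compact metric space into itself has a recurrent point, that is, a point that is a limit of a subsequence of its forward orbit [16].
- **(F3)** Let $\Lambda,\Lambda'$ be linear maps. If $\Lambda'z=0$ at every point $z$ of a polytope at which $\Lambda z=0$, then $\|\Lambda'z\|\le C\|\Lambda z\|$ on the polytope for some $C$. This follows from Hoffman's error bound [17].
- **(F4)** A nonzero real-analytic function on a connected open set vanishes only on a null set.

## II. Modeling using Partially Observed Signaling Games

### A. Motivating Example

Consider the water tank of [1], monitored by a switch that cannot distinguish two of the water levels. Suppose that under the nominal action $a_0$ the next level has a fixed positive distribution $z$. Let $y$ be the ambiguous reading, and let $\mu$ be $z$ conditioned on $y$.

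Since $\mu$ has at least two positive entries, there is a column $v$ with no zero entry such that $\mu v=0$. Take a row $d\neq0$ with $d\mathbf 1=0$, and give action $a$ the transition matrix
$$\mathbf 1z+t_a\,vd,$$
where the numbers $t_a$ are small and distinct, and $t_{a_0}=0$.

Different actions now give different transition probabilities at every level, as [1] requires. Nevertheless, an attacker can deviate at every step $k\ge1$ at which the reading is $y$. By induction, the predicted distribution of the next level is always $z$. She attacks in a positive fraction of the steps, and the defender's belief never moves.

This kernel is finely tuned. We will determine for which sensors endless undetected attacks require such tuning.

### B. Modeling with a Sensor

The state space is $\mathcal X=\{1,\dots,n\}$ with $n\ge2$. The sets $\mathcal A$ of actions, $\mathcal R$ of reactions, and $\mathcal Y$ of outputs are finite and nonempty, with $|\mathcal A|\ge2$. A pair $u=(a,r)\in\mathcal U:=\mathcal A\times\mathcal R$ is a *control*.

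A *kernel* $P=(P_u)_{u\in\mathcal U}$ is a family of stochastic $n\times n$ matrices. Kernels form a polytope $\mathcal P$. The terms "open" and "almost every" refer to its relative topology and its Lebesgue measure. A kernel is *positive* if all its entries are positive.

The *sensor* emits $y$ in state $x$ with probability $O(y|x)$. Put
$$D_y=\operatorname{diag}\big(O(y|1),\dots,O(y|n)\big),\qquad S_y=\{x:O(y|x)>0\}.$$
Outputs with $S_y=\emptyset$ are discarded.

The sender has a private type $\theta\in\{\mathrm b,\mathrm m\}$, benign or malicious, and is malicious with prior probability $\pi_0\in(0,1)$. The initial state $X_0$ is independent of the type. At step $k$, the sensor emits $Y_k$ from $X_k$. The sender and the receiver (the defender) then choose
$$A_k^\theta=s^{\rm s}_k(\theta,Y_{0:k}),\qquad R_k=s^{\rm r}_k(Y_{0:k}),$$
and the state moves according to $P_{u_k^\theta}$, where $u_k^\theta=(A_k^\theta,R_k)$.

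A profile $s=(s^{\rm s},s^{\rm r})$ induces a law $\mathbb P_\theta$ for each type. Let $\mu_k^\theta$ be the *filter*, that is, the conditional distribution of $X_k$ given $Y_{0:k}$ under $\mathbb P_\theta$. It is supported on $S_{Y_k}$. The receiver's belief in the malicious type is
$$\pi_k=\frac{\pi_0}{\pi_0+(1-\pi_0)L_k},\qquad L_k=\frac{p_{\rm b}(Y_{0:k})}{p_{\rm m}(Y_{0:k})},\tag{1}$$
where $p_\theta$ is the probability mass function of the outputs. An *attack* occurs at step $k$ if $A_k^{\rm m}\ne A_k^{\rm b}$. The total number of attacks is $N\le\infty$.

As in [1], the players have long-run average utilities and arbitrary sets of admissible strategies. A perfect Bayesian equilibrium (PBE) is a profile whose continuations are best responses after every output history. The game of [1, Section III] is the case $Y_k=X_k$.

## III. Analysis: Asymptotic Security

### A. Asymptotic Behavior of the Belief

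Under $\mathbb P_{\rm m}$, the ratio $L_k$ is a nonnegative supermartingale with $L_0=1$. Hence $L_k$ and $\pi_k$ have almost sure limits $L_\infty$ and $\pi_\infty$. We call the attacker *undetected* on the event $\{\pi_\infty<1\}=\{L_\infty>0\}$.

Fix a window length $\ell\ge1$. When $L_k>0$, let $Q_k^\theta$ be the conditional law of $Y_{k+1:k+\ell}$ given $Y_{0:k}$ under $\mathbb P_\theta$, and set
$$H_k=-\log\sum_{w\in\mathcal Y^\ell}\sqrt{Q_k^{\rm m}(w)Q_k^{\rm b}(w)}\in[0,\infty].$$

**Lemma 1.** For every profile,
$$\mathbb E_{\rm m}\Big[\sqrt{L_\infty}\,\exp\Big(\frac1\ell\sum_{k\ge0}H_k\Big);\ L_\infty>0\Big]\le1 .$$

Thus an undetected attacker has a finite budget of statistical discrepancy, even when the discrepancy is measured over overlapping windows.

### B. Bound on the Number of Attacks

**Definition 1 (Asymptotic Security).** The pair $(P,O)$ is *asymptotically secure* if
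$$\mathbb P_{\rm m}(N=\infty,\ \pi_\infty<1)=0$$
for every initial distribution, prior, and strategy profile.

Following [1], utilities are *detection-averse* if $\pi_\infty<1$ holds $\mathbb P_{\rm m}$-almost surely at every PBE. A profile is *asymptotically benign* if $N<\infty$ holds $\mathbb P_{\rm m}$-almost surely. In an asymptotically secure system with detection-averse utilities, every PBE is therefore asymptotically benign.

A *schedule* is a finite sequence $\alpha=(u_1,y_1)\cdots(u_t,y_t)$ of control–output pairs. Its matrix and its filter map are
$$M_\alpha=P_{u_1}D_{y_1}\cdots P_{u_t}D_{y_t},\qquad f_\alpha(\mu)=\frac{\mu M_\alpha}{\mu M_\alpha\mathbf 1}.$$
A *policy* is a map $\sigma:\mathcal Y^*\to\mathcal U$. Along a word $w$, it produces the schedule $\sigma[w]$ whose $j$th pair is $(\sigma(w_1\cdots w_{j-1}),w_j)$. Starting from the distribution $\mu$, it generates $w$ with probability
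$$Q^{\mu,\sigma}(w)=\mu M_{\sigma[w]}\mathbf 1 .$$

**Definition 2 (Input Observability).** Let $p\ge0$ and $q\ge1$. The pair $(P,O)$ is *$(p,q)$-input observable* if
$$Q^{\mu,\sigma}=Q^{\nu,\tau}\text{ on }\mathcal Y^{p+q}\quad\Longrightarrow\quad\sigma=\tau\text{ on }\mathcal Y^p$$
for all $\mu,\nu\in\Delta$ supported on a common set $S_y$ and all policies $\sigma,\tau$ with the same reaction component.

For given $p$ and $q$, this amounts to the infeasibility of finitely many linear programs. When $Y_k=X_k$, $(0,1)$-input observability says that different actions give different transition probabilities for every state and reaction. That is Assumption 1 of [1].

**Theorem 1.** Let $(P,O)$ be $(p,q)$-input observable. There is $c>0$, depending only on $P,O,p,q$, such that
$$\mathbb P_{\rm m}(N\ge t,\ \pi_\infty\le1-\delta)\le\frac{e^{-c(t-p)}}{\sqrt{\pi_0\delta}}\tag{2}$$
for every initial distribution, prior, profile, $t\ge0$, and $\delta\in(0,1)$. In particular, $(P,O)$ is asymptotically secure, and under detection-averse utilities every PBE is asymptotically benign.

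Theorem 1 limits an attacker who keeps the belief at most $1-\delta$ to a number of attacks of order $\log(1/(\pi_0\delta))$. This order is optimal for positive kernels. Indeed, corresponding entries of the matrices $P_u$ then have ratios at most $e^C$ for some $C$, so a strategy with $t$ attacks keeps $L_k\ge e^{-Ct}$ forever.

## IV. Application: Classification of Sensors

### A. Idea of Blind Points

**Definition 3 (Informative and Exclusive Sensors).** A sensor is *informative* if $O(\cdot|x)$ is not the same for all $x$. It is *exclusive* if $S_y\ne\mathcal X$ for every output $y$.

Every exclusive sensor is informative. Every nonconstant function of the state is an exclusive sensor.

Call $b\in\Delta$ a *blind point* if $bP_u=bP_{u'}$ for some controls $u\ne u'$. If the filter equals $b$, replacing $u$ by $u'$ has no effect on the law of future outputs. The matrix $P_u-P_{u'}$ is always singular, so blind points cannot in general be removed by perturbing the kernel.

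Generically, however, blind points have full support, and an exclusive sensor keeps the filter on the boundary of $\Delta$. The main task is to prove that blind points are generically the *only* way to hide, however the attacker combines attacks over time.

### B. Reformulation using Matching Policies

In this subsection the sensor is informative. Fix an output $y^*$ such that the column $o=D_{y^*}\mathbf 1$ is not constant.

Let $P$ be positive. Multiplication by $D_y$ does not increase the Hilbert distance between positive vectors. By (F1), there are $C$ and $\kappa<1$ such that
$$\|f_\alpha(\mu)-f_\alpha(\nu)\|\le C\kappa^{|\alpha|}\tag{3}$$
for all schedules $\alpha$ and all $\mu,\nu\in\Delta$. For nonempty $\alpha$, the iterates of $f_\alpha$ therefore converge to a unique fixed point $\varphi_\alpha$.

**Lemma 2.** For an informative sensor, almost every kernel is positive and has the following properties.

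- **(G1)** For all nonempty schedules $\alpha,\alpha'$, all schedules $\beta,\beta'$, and all $u\ne u'$,
$$f_\beta(\varphi_\alpha)P_uo\ne f_{\beta'}(\varphi_{\alpha'})P_{u'}o .$$
- **(G2)** Let $y$ be an output, $u_1,\dots,u_n$ controls, and $d$ a row vector supported on $S_y$. If
$$d\,(P_{u_1}D_y)\cdots(P_{u_{j-1}}D_y)\,P_{u_j}D_{y'}\mathbf 1=0$$
for all $1\le j\le n$ and all $y'\in\mathcal Y$, then $d=0$.
- **(G3)** Let $\alpha,\alpha'$ be schedules of equal length whose outputs all equal $y$, and whose first controls $u,u'$ differ. If $\mu\in\Delta$ is supported on $S_y$ and satisfies $\mu M_\alpha=\mu M_{\alpha'}$ and $\mu P_uo=\mu P_{u'}o$, then $\mu P_u=\mu P_{u'}$.
- **(G4)** For $u\ne u'$, any $n-1$ rows of $P_u-P_{u'}$ are linearly independent.

We call such kernels *regular*. By (G4), each pair of controls has at most one blind point, and every blind point has full support.

Call $(\mu,\sigma;\nu,\tau)$ a *$t$-match* if $Q^{\mu,\sigma}=Q^{\nu,\tau}$ on all words of length at most $t$, where $t=\infty$ is allowed. For finite $t$, equality on $\mathcal Y^t$ suffices. The *filters at $w$* are $f_{\sigma[w]}(\mu)$ and $f_{\tau[w]}(\nu)$. Together with the policies $\sigma(w\,\cdot)$ and $\tau(w\,\cdot)$, they form a $(t-|w|)$-match, the *continuation at $w$*.

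The next lemma excludes matches that are sustained by frequent attacks.

**Lemma 3.** Let $P$ be regular. For every $h\ge1$ there is $m(h)$ with the following property. In every $m(h)$-match, and for every word of length $m(h)$, the two policies agree at $h$ consecutive proper prefixes of that word.

This leads to the key lemma.

**Lemma 4.** Let $P$ be regular. There is $p\ge1$ such that, in every $2p$-match and for every $w\in\mathcal Y^p$, the two filters at $w$ coincide, and their common value $b$ satisfies $bP_{\sigma(w)}=bP_{\tau(w)}$.

Hence, in the middle of a long match, the policies can differ only at a blind point.

### C. Analysis

**Theorem 2.** Let the sensor be exclusive. There is an open set of kernels of full measure, each of which is $(p,p)$-input observable for some $p\ge1$. For these kernels, (2) holds, and every PBE with detection-averse utilities is asymptotically benign.

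The condition on the sensor cannot be weakened.

**Theorem 3.** Suppose that the sensor is not exclusive. There is a nonempty open set of kernels with the following property. For every initial distribution and every $\eta>0$, some strategy profile satisfies $\mathbb P_{\rm m}(N=\infty)=1$ and $|\log L_k|\le\eta$ for all $k$ on every path.

Consequently, **the following are equivalent:**

1. The sensor is exclusive.
2. Almost every kernel is asymptotically secure.
3. The asymptotically secure kernels are dense.

*Remark:* Theorem 3 concerns strategy profiles and does not assert an equilibrium for prescribed utilities. It does rule out, on its open set, an equilibrium theorem with the generality of [1]. If the constructed profile is the only admissible one, then constant utilities are detection-averse, and the unique PBE is not asymptotically benign.

A weaker guarantee holds for every informative sensor.

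**Theorem 4.** Let the sensor be informative and the kernel regular, which holds for almost every kernel. For every profile, the following hold $\mathbb P_{\rm m}$-almost surely on $\{\pi_\infty<1\}$.

1. $\sum_k\|\mu_k^{\rm m}-\mu_k^{\rm b}\|^2<\infty$.
2. For every $T$, all but finitely many intervals of $T$ consecutive steps contain at most $|\mathcal R|\binom{|\mathcal A|}{2}$ attacks. In particular, the attack times have density zero.

Theorem 4 says that undetected attacks become arbitrarily sparse, and that the state estimate computed under the benign hypothesis is asymptotically correct.

## V. Examples

Both examples have one reaction and two actions $a_0,a_1$.

### A. Example: Exclusive Sensor

Let $n=3$, let the sensor raise an alarm exactly in state 3, and let
$$P_{a_0}=\begin{pmatrix}.7&.2&.1\\ .3&.2&.5\\ .3&.2&.5\end{pmatrix},\qquad P_{a_1}=\begin{pmatrix}.4&.2&.4\\ .1&.1&.8\\ .1&.1&.8\end{pmatrix}.$$
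From distributions on $\{1,2\}$, the next alarm probability ranges over $[.1,.5]$ under $a_0$ and over $[.4,.8]$ under $a_1$. These intervals overlap, so the system is not $(0,1)$-input observable.

After a step without an alarm, however, the filter gives state 2 weight at most $1/2$. The next alarm probability is then at most $.3$ under $a_0$ and at least $.4$ under $a_1$. After an alarm, the two probabilities are $.5$ and $.8$. The system is thus $(1,1)$-input observable, and Theorem 1 applies.

### B. Example: Noisy Sensor

Let $n=2$. The state flips with probability $.1$ under $a_0$ and $.4$ under $a_1$, and the sensor reports the wrong state with probability $.4$. In the coordinate $z=\mu(1)-\mu(2)$, the blind point is $z=0$. The two filter maps for $a_0$ are
$$f_\pm(z)=\frac{.8z\pm.2}{1\pm.16z}.$$
They map $K=[-\frac12,\frac12]$ onto $[-\frac5{23},\frac59]$ and $[-\frac59,\frac5{23}]$, which cover $K$.

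So $0$ has arbitrarily long chains of preimages in $K$. By (3), suitable output words bring every filter arbitrarily close to $0$. Step 3 in the proof of Theorem 3 then gives infinitely many undetected attacks, here against a benign sender who always plays $a_0$.

## VI. Conclusion

For finite systems with a shared sensor and pure strategies, asymptotic security holds for almost every kernel exactly when every output rules out some state. Any informative sensor generically forces undetected attacks to have density zero.

The proof of Theorem 2 gives no explicit bound on the window length. The generic results do not cover kernels with prescribed zero entries, although Theorem 1 applies to them whenever they are input observable. Senders who randomize privately or have additional measurements are outside the model. These are natural directions for further work.

## Appendix: Proofs

### Proof of Lemma 1

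On $\{L_k>0\}$ we have
$$\mathbb E_{\rm m}\big[\sqrt{L_{k+\ell}}\mid Y_{0:k}\big]=e^{-H_k}\sqrt{L_k}.$$
Once $L_k$ is zero, it stays zero. For $0\le i<\ell$, consider the process
$$\sqrt{L_{i+j\ell}}\,\exp\Big(\sum_{t<j}H_{i+t\ell}\Big),\qquad j\ge0,$$
defined to be zero when $L_{i+j\ell}=0$. It is a nonnegative supermartingale with initial mean at most one. Fatou's lemma gives
$$\mathbb E_{\rm m}\Big[\sqrt{L_\infty}\exp\Big(\sum_{t\ge0}H_{i+t\ell}\Big);\ L_\infty>0\Big]\le1 .$$
Average over $i$ and use convexity of the exponential. ∎

### Proof of Theorem 1

Take $\ell=p+q$. Consider the data $(y,\mu,\nu,\sigma,\tau)$ of Definition 2 for which $\sigma$ and $\tau$ differ somewhere on $\mathcal Y^p$. Only words shorter than $\ell$ matter for the policies, so these data form a compact set. On this set, $\sum_{w\in\mathcal Y^\ell}\sqrt{Q^{\mu,\sigma}(w)Q^{\nu,\tau}(w)}$ is continuous and less than one. It is therefore at most $e^{-\gamma}$ for some $\gamma>0$.

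The law $Q_k^\theta$ is generated by $\mu_k^\theta$ and the continuation of the profile for type $\theta$. If an attack occurs at step $k+p$, the two continuation policies differ at the word $Y_{k+1:k+p}$, so $H_k\ge\gamma$. Hence
$$\sum_kH_k\ge\gamma(N-p)\quad\text{on }\{L_\infty>0\}.$$
By (1), $\pi_\infty\le1-\delta$ implies $L_\infty\ge\pi_0\delta$. Lemma 1 now gives (2) with $c=\gamma/\ell$. Letting $t\to\infty$ and then $\delta\to0$ proves asymptotic security. ∎

### Proof of Lemma 2

There are countably many conditions, so it suffices to treat each separately.

**(G1).** Let $y$ be the last output of $\alpha$. The vector $\varphi_\alpha$ is the normalized left Perron vector of the positive $S_y\times S_y$ block of $M_\alpha$. The Perron eigenvalue is simple, so both sides of (G1) are real-analytic on the connected set of positive kernels.

Take $P_u=\mathbf 1z_u$, with positive distributions $z_u$ for which the numbers $z_uo$ are distinct. The two sides are then $z_uo\neq z_{u'}o$. Now apply (F4).

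The other properties will follow from the nonvanishing of minors. Let $\mathcal L$ be the affine space of complex matrices $\bar P$ with $\bar P\mathbf 1=\mathbf 1$. A polynomial that is nonzero somewhere on $\mathcal L^{\mathcal U}$ is nonzero almost everywhere on $\mathcal P$. Thus one complex example suffices for each rank condition. Also, finitely many nonzero polynomials on $\mathcal L$ are simultaneously nonzero at some point.

Write $D=D_y$ and $S=S_y$. We use two observations.

- **(a)** If $S\ne\mathcal X$, the block $(\bar PD)_{SS}$ can be prescribed arbitrarily, because a column outside $S$ can adjust the row sums. The same holds for $(ED)_{SS}$ under the constraint $E\mathbf 1=0$.
- **(b)** If $S=\mathcal X$, some $\bar P\in\mathcal L$ makes $o$ cyclic for $D\bar P$, or equivalently makes $D^{-1}o$ cyclic for $\bar PD$. To see this, take a basis $b_1=o,b_2,\dots,b_n=\mathbf 1$. Define $D\bar P$ by $b_i\mapsto b_{i+1}$ for $i<n$ and $\mathbf 1\mapsto D\mathbf 1$.

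**(G2).** Take all $P_u$ equal to one matrix $\bar P$. If $S\ne\mathcal X$, use (a) to make the all-ones column cyclic for $M=(\bar PD)_{SS}$. Summing the equations over $y'$ gives $d_SM^{j-1}\mathbf 1=0$ for $j\le n$, so $d=0$.

If $S=\mathcal X$, take $\bar P$ invertible and as in (b). The equations with $y'=y^*$ read $d\bar P(D\bar P)^{j-1}o=0$, so again $d=0$.

**(G4).** Take $P_u=I$, and let $P_{u'}$ be the permutation matrix of an $n$-cycle.

**(G3).** Let the controls of the two schedules be $u_0,\dots,u_{m-1}$ and $u'_0,\dots,u'_{m-1}$. If $S=\mathcal X$ and only the first controls differ, the claim holds whenever all $P_u$ are invertible. In every other case, we show that
$$\big[\,(M_\alpha-M_{\alpha'})_{SS}\ \big|\ ((P_{u_0}-P_{u_0'})o)_S\,\big]\tag{4}$$
has rank $|S|$ for almost every kernel. Then no $\mu$ satisfies the hypotheses.

Choose distinct real numbers $t_u$, and set $P_u=\bar P+\varepsilon t_uE$ with $\bar P\in\mathcal L$ and $E\mathbf 1=0$. Put
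$$M=(\bar PD)_{SS},\quad F=(ED)_{SS},\quad g_j=t_{u_j}-t_{u_j'},\quad g(z)=\sum_jg_jz^j .$$
Note that $g_0\ne0$. As $\varepsilon\to0$, the matrix (4) divided by $\varepsilon$ tends to
$$\Big[\,\sum_jg_jM^jFM^{m-1-j}\ \Big|\ g_0(Eo)_S\,\Big].\tag{5}$$
It suffices to choose $\bar P$ and $E$ so that (5) has rank $|S|$.

*Case $|S|=1$.* Since $o$ is not constant, we can make $(Eo)_S\ne0$.

*Case $2\le|S|<n$.* By (a), take $M=\operatorname{diag}(\lambda_i)$ with all $\lambda_i\ne0$ and $g(\lambda_i/\lambda_l)\ne0$ for $i\ne l$. Take $F$ to be the permutation matrix of an $|S|$-cycle. The left block of (5) has entries $F_{il}\lambda_l^{m-1}g(\lambda_i/\lambda_l)$, so it is invertible.

*Case $S=\mathcal X$.* Here $g$ has positive degree and $g_0\ne0$. Hence the Laurent polynomial
$$\psi(z)=(z-1)\,g(z)\,\big(g(z)-g(1)\big)\,\big(g(z)g(1/z)-g(1)^2\big)$$
is nonzero. Choose $\bar P$ such that $D^{-1}o$ is cyclic for $M=\bar PD$, the eigenvalues $\lambda_i$ of $M$ are nonzero, and $\psi(\lambda_i/\lambda_l)\ne0$ for $i\ne l$.

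Such a choice exists. The eigenvalue requirement is the nonvanishing of $\det M\prod_{i\ne l}\prod_\zeta(\lambda_i-\zeta\lambda_l)$, where $\zeta$ ranges over the nonzero roots of $\psi$. This expression is symmetric in the eigenvalues, so it is a polynomial in $\bar P$. It is nonzero for some upper triangular $\bar P\in\mathcal L$, since the first $n-1$ diagonal entries are free and the last is one. The cyclicity requirement is covered by (b).

Write $M=T\operatorname{diag}(\lambda_i)T^{-1}$, and put $v=T^{-1}D^{-1}\mathbf 1$ and $c=T^{-1}D^{-1}o$. Then $v\ne0$, and no entry of $c$ is zero. The matrix $\Xi=T^{-1}EDT$ is arbitrary subject to $\Xi v=0$. After invertible row and column operations, row $i$ of (5) is
$$\Phi_i(\xi)=\big(g(\lambda_i/\lambda_1)\xi_1,\ \dots,\ g(\lambda_i/\lambda_n)\xi_n,\ \xi c\big),$$
where $\xi$ is row $i$ of $\Xi$. The map $\Phi_i$ is injective, because $g(\lambda_i/\lambda_l)\ne0$ for $l\ne i$ and $c_i\ne0$. So the rows can be chosen separately from the $(n-1)$-dimensional spaces
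$$V_i=\{\Phi_i(\xi):\xi v=0\}.$$

We claim that these spaces are not all equal. Suppose that they all equal $V$.

- If $g(1)=0$, coordinate $i$ vanishes on $V_i$, so the first $n$ coordinates vanish on $V$. Every $\xi$ with $\xi v=0$ is then supported on $\{i\}$ for every $i$. This is impossible for $n\ge2$.
- If $g(1)\ne0$ and some $v_l=0$, take $i\ne l$. Then $g(1)\Phi_i(e_l)-g(\lambda_i/\lambda_l)\Phi_l(e_l)$ is a nonzero vector of $V$ whose first $n$ coordinates vanish. But $V_i$ contains no such vector.
- If $g(1)\ne0$ and no $v_l$ vanishes, the projection of $V_i$ onto the first $n$ coordinates is the hyperplane with coefficients $v_l/g(\lambda_i/\lambda_l)$. Proportionality of the first two coefficients for $i=1,2$ gives $g(\lambda_1/\lambda_2)g(\lambda_2/\lambda_1)=g(1)^2$, which was excluded.

Relabel so that $V_1\ne V_n$. Choose the first row in $V_1\setminus V_n$. Choose rows $2,\dots,n-1$ successively outside the span of the earlier rows, which is possible by dimension. These $n-1$ rows span a space different from $V_n$, so the last row can be chosen outside their span. Thus (5) has rank $n$. ∎

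### Proof of Lemma 3

Suppose that the claim fails for $h$. Consider the pairs consisting of an $\infty$-match and an infinite output sequence along which the policies differ at least once in every $h$ consecutive prefixes. They form a compact metrizable set in the product topology. It is nonempty, since it contains a limit of counterexamples with $m\to\infty$.

Continuation at the first output maps this set continuously into itself. By (F2), there is a recurrent point, consisting of a match $(\mu,\sigma;\nu,\tau)$ and a sequence $y_1y_2\cdots$. Put
$$\alpha_k=\sigma[y_{1:k}],\quad\alpha_k'=\tau[y_{1:k}],\quad u_k=\sigma(y_{1:k}),\quad u_k'=\tau(y_{1:k}).$$
Let $V$ be the linear space of pairs of row vectors $(\xi,\xi')$ such that, for all $k\ge0$,
$$\xi M_{\alpha_k}\mathbf 1=\xi'M_{\alpha_k'}\mathbf 1,\qquad \xi M_{\alpha_k}P_{u_k}o=\xi'M_{\alpha'_k}P_{u'_k}o.\tag{6}$$
The match gives $(\mu,\nu)\in V$. By finite dimensionality, there is $t\geq1$ such that the equations with $k<t$ already define $V$.

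Recurrence gives $T\ge1$ with
$$(u_{T+k},u'_{T+k},y_{T+k+1})=(u_k,u'_k,y_{k+1})\quad\text{for }0\le k<t.$$
For $k<t$, equation $k$ for $(\xi M_{\alpha_T},\xi'M_{\alpha'_T})$ is therefore equation $T+k$ for $(\xi,\xi')$. So the map $(\xi,\xi')\mapsto(\xi M_{\alpha_T},\xi'M_{\alpha_T'})$ preserves $V$.

Iterate this map from $(\mu,\nu)$. The two components have equal mass, by (6) with $k=0$, so the normalized iterates also lie in $V$. Their limit $(\varphi_{\alpha_T},\varphi_{\alpha_T'})$ lies in $V$ as well.

Take $k$ with $u_k\ne u'_k$. For this limit, dividing the second equation in (6) by the first contradicts (G1). ∎

### Proof of Lemma 4

Put $q_0=m(n)$.

*Step 1: equal filters stay equal.* Let $(\mu,\sigma;\mu,\tau)$ be a $q_0$-match with $\mu$ supported on some $S_y$. We show that
$$\mu P_{\sigma(\emptyset)}=\mu P_{\tau(\emptyset)}.\tag{7}$$
Assume $\sigma(\emptyset)\ne\tau(\emptyset)$, since otherwise there is nothing to prove. By Lemma 3, the policies agree at the constant words $y^j,\dots,y^{j+n-1}$ for some $j\ge1$ with $j+n\le q_0$.

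The vector $d=\mu M_{\sigma[y^j]}-\mu M_{\tau[y^j]}$ is supported on $S_y$ and satisfies the equations of (G2), so $d=0$. Matching at the word $y^*$ gives $\mu P_{\sigma(\emptyset)}o=\mu P_{\tau(\emptyset)}o$. Now (G3) yields (7). In particular, the filters coincide after any next output.

*Step 2: unequal filters can be close only near a finite set.* Let $B^*$ be the set of $\mu\in\Delta$ for which $f_\beta(\mu)$ is a blind point for some schedule $\beta$ with $|\beta|<n$ and $M_\beta$ invertible. Such maps $f_\beta$ are injective, so $B^*$ is finite.

Consider $t_i$-matches $(\mu_i,\sigma_i;\nu_i,\tau_i)$ with $t_i\to\infty$. Suppose that $\mu_i\ne\nu_i$ are supported on a fixed $S_y$ and that both converge to $\mu$. We claim that $\mu\in B^*$.

By (G2) applied to $\mu_i-\nu_i$, the policies differ at $y^j$ for some $j<n$. Along a subsequence, $j$ is fixed and the matches converge to an $\infty$-match $(\mu,\sigma;\mu,\tau)$ with $\sigma(y^j)\ne\tau(y^j)$. Repeated use of Step 1 shows that $f_{\sigma[y^j]}(\mu)$ is a blind point.

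This point is supported on $S_y$, so (G4) forces $S_y=\mathcal X$. Thus $D_y$ is invertible. Each $P_u$ is also invertible, since $dP_u=0$ implies the equations of (G2) with $u_1=u$. Hence $M_{\sigma[y^j]}$ is invertible, and $\mu\in B^*$.

*Step 3: the filters coincide.* Suppose that for every $p\ge q_0$ there is a $2p$-match with unequal filters at some $w\in\mathcal Y^p$. The continuations at prefixes of $w$ are $p$-matches. By Step 1, the filters are unequal at every nonempty prefix of $w$.

By Lemma 3, the policies agree along a run of $h_p$ consecutive prefixes of $w$, where $h_p\to\infty$. Let $K=|B^*|+1$. For large $p$, the last $K$ prefixes of this run are nonempty. By (3), the two filters at each of them differ by at most $C\kappa^{h_p-K}$.

Pass to a subsequence along which the last outputs and the controls at these $K$ prefixes are fixed and the filters converge. By Step 2, the $K$ limits lie in $B^*$. Each limit after the first is the image of its predecessor under a one-step filter map.

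Two of the limits coincide, so $\varphi_\alpha\in B^*$ for a nonempty schedule $\alpha$. Then some $f_\beta(\varphi_\alpha)$ is a blind point. This contradicts (G1) with $\alpha'=\alpha$ and $\beta'=\beta$.

Thus, for some $p\ge q_0$, the filters coincide at every $w\in\mathcal Y^p$ in every $2p$-match. Applying (7) to the continuation at $w$ completes the proof. ∎

### Proof of Theorem 2

Let $P$ be regular, and take $p$ from Lemma 4. In a $2p$-match, the common filter at $w\in\mathcal Y^p$ is supported on $S_{w_p}\ne\mathcal X$. By (G4) it is not a blind point, so $\sigma(w)=\tau(w)$. Hence $(P,O)$ is $(p,p)$-input observable.

For fixed $p$, the tuples $(P,y,\mu,\nu,\sigma,\tau)$ that violate Definition 2 form a compact set, whose projection to $\mathcal P$ is closed. The kernels that are $(p,p)$-input observable for some $p\geq1$ therefore form an open set. It has full measure by Lemma 2. Theorem 1 gives the remaining claims. ∎

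### Proof of Theorem 3

Take $y$ with $S_y=\mathcal X$, and write $D=D_y$. Fix a reaction and two actions, and denote the two resulting controls by $0$ and $1$. In Steps 1 and 2 all outputs equal $y$, so schedules are binary words.

Order the states so that the minimal diagonal entries of $D$ occupy positions $1,\dots,s$. Let $Z$ be the cyclic shift matrix, and put $G=\mathbf 1e_1-I$. For $0\le\varepsilon\le1$, define the stochastic matrices
$$P_0^\varepsilon=I+\varepsilon G,\qquad P_1^\varepsilon=(I+\varepsilon G)Z .$$
Write $M_\alpha^\varepsilon$ for the corresponding schedule matrices, and let $\bar\mu$ be the uniform distribution.

*Step 1: loops move $\bar\mu$ into every half-space.* At $\varepsilon=0$, the one-step matrices are $D$ and $W=ZD$. We have $W^n=(\det D)I$. The matrices $W^jDW^{-j}$, $0\le j<n$, are the cyclic shifts of the diagonal matrix $D$, and their product is $(\det D)I$. Hence the products of $D$ and $W$, taken modulo positive scalars, form a group $\Gamma$ that contains all these shifts.

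Call a nonempty word $\alpha$ a *loop* if $M^0_\alpha$ is a positive multiple of $I$. In that case $M_\alpha^\varepsilon$ is a positive multiple of $I+\varepsilon G_\alpha+O(\varepsilon^2)$, where
$$G_\alpha=\sum_\beta M_\beta^0\,G\,(M^0_\beta)^{-1}$$
and $\beta$ ranges over the proper prefixes of $\alpha$, including the empty one. Put
$$V_\alpha(\mu)=\mu G_\alpha-(\mu G_\alpha\mathbf 1)\mu.$$

Let $\mathcal C$ be the closure of the set of positive multiples of the matrices $G_\alpha$. Suppose that nonempty words $\beta,\beta'$ represent $g,g^{-1}\in\Gamma$. Then $\beta\alpha^m\beta'$ is a loop, and
$$G_{\beta\alpha^m\beta'}=m\,gG_\alpha g^{-1}+G_{\beta\beta'}.$$
Dividing by $m$ shows that $\mathcal C$ is invariant under conjugation by $\Gamma$.

We claim that each $e_l-\bar\mu$ is a limit of positive multiples of vectors $V_\alpha(\bar\mu)$.

If $D$ is scalar, the word $0$ is a loop, so $G\in\mathcal C$. Conjugating by powers of $Z$ gives $\mathbf 1e_l-I\in\mathcal C$ for every $l$, which proves the claim.

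If $D$ is not scalar, then $s<n$. The loop $1^n$ has $G_{1^n}=J-nI$, where
$$J=\sum_{j=0}^{n-1}(W^j\mathbf 1)(e_1W^{-j})$$
has positive entries. Let $g$ be the product of those cyclic shifts of $D$ that are minimal at position $l$. The cyclic intervals of length $s<n$ that contain $l$ intersect only in $l$. So the diagonal of $g$ has its unique minimum at $l$.

The entries of $\bar\mu g^mJ$ have ratios bounded independently of $m$. Hence the normalization of $\bar\mu g^mJg^{-m}$ tends to $e_l$. We have $g^mJg^{-m}-nI\in\mathcal C$, and multiples of $I$ contribute nothing to the formula for $V_\alpha$. This proves the claim.

Now let $v\ne0$ satisfy $v\mathbf 1=0$. Some entry $v_l=\langle e_l-\bar\mu,v\rangle$ is positive. By the claim, $\langle V_\alpha(\bar\mu),v\rangle>0$ for some loop $\alpha$.

*Step 2: a robust covering around a blind point.* By compactness and continuity, we can choose finitely many loops, a constant $\gamma>0$, and a closed Euclidean ball $K\subset\operatorname{int}\Delta$ with center $\bar\mu$ and radius $\varrho$, with the following property. For every Euclidean unit vector $v$ with $v\mathbf 1=0$, one of these loops satisfies $\langle V_\alpha(\mu),v\rangle\ge\gamma$ for all $\mu\in K$.

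For small $\varepsilon$, the matrices of these loops are invertible, and uniformly on $K$,
$$f_\alpha^{-1}(\mu)=\mu-\varepsilon V_\alpha(\mu)+O(\varepsilon^2).$$
Write $\mu=\bar\mu+tv\in K$. If $t\ge\varrho/2$, the loop chosen for $v$ gives a preimage whose squared distance from $\bar\mu$ is at most $\varrho^2-\varepsilon\gamma\varrho+O(\varepsilon^2)$. If $t<\varrho/2$, each chosen loop gives a preimage in $\operatorname{int}K$. Thus, for small $\varepsilon>0$,
$$\text{every }\mu\in K\text{ has a preimage in }\operatorname{int}K\text{ under one of the chosen loops.}\tag{8}$$

The matrix $P^\varepsilon_0-P^\varepsilon_1=(I+\varepsilon G)(I-Z)$ has rank $n-1$. Its normalized left null vector $\bar\mu(I+\varepsilon G)^{-1}$ lies in $\operatorname{int}K$ for small $\varepsilon$. Fix $\varepsilon>0$ for which this and (8) hold.

Since $K$ is compact, (8) persists for all nearby stochastic pairs $(P_0,P_1)$. For these pairs, $P_0-P_1$ still has rank $n-1$, and its normalized left null vector $b$ remains in $K$. The positive kernels with $(P_0,P_1)$ in this neighborhood form a nonempty open set.

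Fix a kernel in this set. Iterating (8) gives $b\in f_\alpha(\Delta)$ for arbitrarily long schedules $\alpha$. By (3), the whole image $f_\alpha(\Delta)$ can be made arbitrarily close to $b$.

*Step 3: the strategies.* Put $\eta_j=2^{-j}\eta$ for $j\ge1$. Since $bP_0=bP_1$ is positive, there is a nonempty schedule $\alpha_j$ such that, entrywise,
$$e^{-\eta_j}\,\mu P_1\le\nu P_0\le e^{\eta_j}\,\mu P_1\qquad\text{for all }\mu,\nu\in f_{\alpha_j}(\Delta).\tag{9}$$

The receiver always plays the fixed reaction. Stage $j$ consists of trials, in each of which both sender types play the actions of $\alpha_j$. A trial succeeds if the resulting outputs are those of $\alpha_j$. Immediately after the first success, the benign type uses control $0$ and the malicious type uses control $1$ for one step. Stage $j+1$ then begins. These are pure strategies of the output history.

The kernel is positive, so the conditional success probability of a trial has a positive lower bound that depends only on the stage. Every stage therefore ends almost surely, and $N=\infty$.

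At the $j$th attack, both filters lie in $f_{\alpha_j}(\Delta)$. The two types then use the same controls until the next attack. The two conditional probabilities of any output word in this interval are obtained by multiplying $\mu P_1$ and $\nu P_0$ in (9) by the same nonnegative column. So, throughout the interval, $\log L_k$ stays within $\eta_j$ of its value at the $j$th attack.

Up to the first attack, $L_k=1$. Hence $|\log L_k|\le\sum_j\eta_j=\eta$ for all $k$. ∎

### Proof of Theorem 4

Take $p$ from Lemma 4, and put $\ell=2p$. Fix policies $\sigma,\tau$ and a word $w\in\mathcal Y^p$. On $\Delta\times\Delta$, consider the linear maps
$$\Lambda(\mu,\nu)=(Q^{\mu,\sigma}-Q^{\nu,\tau})\big|_{\mathcal Y^{2p}},$$
$$\Lambda'(\mu,\nu)=\big(\mu M_{\sigma[w]}-\nu M_{\tau[w]},\ \ \mu M_{\sigma[w]}(P_{\sigma(w)}-P_{\tau(w)})\big).$$
If $\Lambda$ vanishes, the vectors $\mu M_{\sigma[w]}$ and $\nu M_{\tau[w]}$ have equal mass, so $\Lambda'$ vanishes by Lemma 4. By (F3), $\|\Lambda'(\mu,\nu)\|\le C\|\Lambda(\mu,\nu)\|$. Only finitely many such pairs of maps occur, so $C$ can be taken uniform.

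Positivity of the kernel bounds the two masses below by a positive constant. After normalization, the quantity
$$d_k=\|\mu_k^{\rm m}-\mu_k^{\rm b}\|+\|\mu_k^{\rm m}(P_{u_k^{\rm m}}-P_{u_k^{\rm b}})\|$$
therefore satisfies $d_{k+p}\le C'\|Q_k^{\rm m}-Q_k^{\rm b}\|$. By the Cauchy–Schwarz inequality,
$$\|Q_k^{\rm m}-Q_k^{\rm b}\|^2\le4(1-e^{-2H_k})\le8H_k .$$
Lemma 1 gives $\sum_kd_k^2<\infty$ almost surely on $\{\pi_\infty<1\}$. This proves the first claim.

Fix a path on which $d_k\to0$, and suppose that the second claim fails for some $T$. An attack uses one of $|\mathcal R|\binom{|\mathcal A|}2$ unordered pairs of controls. So there are a pair $\{u,u'\}$ and times $k_i<k_i'\le k_i+T$, with $k_i\to\infty$, at which attacks use this pair.

Along a subsequence, $\mu^{\rm m}_{k_i'}=f_\alpha(\mu^{\rm m}_{k_i})$ for one fixed nonempty schedule $\alpha$, and both filter sequences converge. Since $d_k\to0$, both limits are blind points of $\{u,u'\}$. By (G4) they coincide, so they equal $\varphi_\alpha$. Then $\varphi_\alpha P_uo=\varphi_\alpha P_{u'}o$, contradicting (G1).

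The upper density of the attack times is thus at most $|\mathcal R|\binom{|\mathcal A|}2/T$ for every $T$, and hence is zero. ∎
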